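\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\op}{\mathrm o_{\mathbb P}}
\newcommand{\Op}{\mathrm O_{\mathbb P}}
\newcommand{\dist}{\operatorname{dist}}
\def\zak{\null\hfill{$\Box$}\par\medskip}

\begin{document}
\begin{frontmatter}
\title{Portmanteau test for the asymmetric power GARCH model without stationarity or identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The chi-squared limit of GARCH portmanteau statistics is established for parameters that are stationary, interior and identified. The hypothesis being tested implies none of these conditions, and they fail as soon as the fitted orders are too large. For the asymmetric power GARCH$(p,q)$ model with unknown power, we construct a randomized portmanteau statistic whose chi-squared limit is uniform over the whole null hypothesis. This includes zero coefficients, common roots, an unidentified power, and critical or explosive volatility. The statistic is asymptotically equivalent to the classical one at regular parameters. In overfitted stationary models with Gaussian innovations, it has the largest noncentrality against residual autocorrelation among uniformly chi-squared, asymptotically linear statistics. The test is also consistent against misspecified orders and a misspecified power.
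\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
Models of ARCH type (Engle, 1982; Bollerslev, 1986) aim to capture all that is predictable in the magnitude of a financial return. The asymmetric power GARCH model of Ding et al.\ (1993), written APGARCH$(p,q)$, lets gains and losses act differently and leaves the exponent free:
\begin{equation}\label{model}
\varepsilon_t=\zeta_t\eta_t,\qquad
\zeta_t^\delta=\omega_0+\sum_{i=1}^q\big\{\alpha_{0i}^+(\varepsilon_{t-i}^+)^\delta+\alpha_{0i}^-(-\varepsilon_{t-i}^-)^\delta\big\}+\sum_{j=1}^p\beta_{0j}\zeta_{t-j}^\delta .
\end{equation}
Here $x^+=\max(x,0)$ and $x^-=\min(x,0)$. Under the null and under the alternatives, $\varepsilon_t=\zeta_t\eta_t$, where $\eta_t$ is adapted to a filtration $(\mathcal F_t)$ and $\zeta_t>0$ is predictable. We write $\E_{t-1}=\E[\,\cdot\mid\mathcal F_{t-1}]$ and assume the following, for constants $\nu\in(0,1]$ and $K_0$ which need not be known.

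\smallskip
\textbf{A0:} $\E_{t-1}\eta_t^2=1$ and $\E_{t-1}|\eta_t|^{4+2\nu}\le K_0$.
\smallskip

A fitted time series model is usually checked with a portmanteau test, following Box and Pierce (1970) and Ljung and Box (1978). Li and Mak (1994) based such a test on the autocovariances of the squared residuals of a volatility model. Berkes et al.\ (2003a) gave its theory for GARCH models, and Carbon and Francq (2011) for model \eqref{model} with known $\delta$. Boubacar Ma\"inassara, Kadmiri and Saussereau (2022), henceforth BKS, let $\delta$ be estimated. These results rest on a linear expansion of the quasi-maximum likelihood estimator (QMLE). They assume that the process is stationary and that the parameter is identified and interior.

Those assumptions largely presuppose the answer to the question being asked. If one fitted order is too large, the null hypothesis is true, but the parameter is on the boundary, where the QMLE is not asymptotically normal (Francq and Zako\"ian, 2007). If both orders are too large, the parameter is in general not identified. The power is not identified without ARCH effects, nor is the intercept estimable in the explosive case (Francq and Zako\"ian, 2013). The tables in the arXiv version of BKS suggest that this matters. In their Table 2, with $5000$ observations from an APGARCH$(1,2)$, the larger APGARCH$(1,3)$ is rejected in $10.6\%$ to $14.5\%$ of the samples at the $5\%$ level. In their Table 4, the APGARCH$(1,2)$ and $(2,2)$ models have $p$-value $0.000$ for the EUR/CAD rate, while the $(1,1)$ model that they contain passes for every number of lags from $2$ to $12$.

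This paper shows that all three assumptions can be removed together, with no first-order loss of power. We construct one statistic $Q_n$, based on $m$ lags, with the following properties.
\begin{itemize}
\item Its law tends to $\chi^2_m$ uniformly over the null hypothesis (Theorem~\ref{size}).
\item At every point of the null hypothesis, its weights retain as much of the lagged squared residuals as any weights that are insensitive to estimation error (Theorem~\ref{oracle}).
\item It is equivalent to the statistic of BKS at regular parameters with $p\ge1$. It has an explicit projection form in overfitted stationary models and in the explosive $(1,1)$ model (Theorem~\ref{eff}).
\item It detects wrong orders or a wrong power when the error in log-volatility is a large multiple of $(\log n)^3/\sqrt n$ in root mean square (Theorem~\ref{cons}).
\end{itemize}

Earlier work treats the irregularities separately. Cavaliere et al.\ (2024) bootstrap specification tests for stationary GARCH models with parameters on the boundary, and Jiang et al.\ (2020) study double autoregressive models with zero coefficients. Tao et al.\ (2024) check the innovation law of a possibly explosive first-order model with stable innovations. The sample splitting of Davis and Fernandes (2025) and Tao et al.\ (2026) removes the estimation effect, but needs an asymptotically linear estimator. Andrews and Cheng (2012) and Lee (2024) give general methods for non-regular models that have a known local structure. Universal inference (Wasserman et al., 2020) needs no regularity, but is conservative even in regular models (Takatsu, 2025). We know of no earlier GARCH adequacy test with exact asymptotic level uniformly over the null hypothesis.

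Several known ideas enter the construction. The residuals are prequential (Dawid, 1984). They come from pairwise tests on a net (Birg\'e, 1983) and a random choice among the surviving hypotheses (Maass, 1991). The estimation effect is removed by orthogonalization, as in Neyman (1959) and Wooldridge (1990). This is done with predictable weights, as Deshpande et al.\ (2018) did for linear regression. Our weights are a variant of the exponentiated gradient algorithm (Kivinen and Warmuth, 1997) and of hyperbolic cosine balancing (Spencer, 1977). We stop at a fixed amount of information (Lai and Siegmund, 1983) and fill any deficit with Gaussian noise, as in proofs of the martingale central limit theorem. The main new step is to orthogonalize against all the volatility paths that the data have not yet excluded, rather than against a score, and to prove that this recovers the efficient projection even when no unique score exists.

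Section~\ref{estimation} defines the residuals and Section~\ref{test} the test. Section~\ref{power} deals with efficiency and consistency. The proofs are in Section~\ref{proofs}.

\section{Sequential estimation of the volatility}\label{estimation}
Fix $p\ge0$, $q\ge1$ and an interval $[\underline\delta,\overline\delta]\subset(0,\infty)$, which may be a single point. A parameter is $\vartheta=(\theta',\tau)'$, where $\theta=(\omega,\alpha_1^+,\dots,\alpha_q^-,\beta_1,\dots,\beta_p)'\ge0$ and $\tau\in[\underline\delta,\overline\delta]$. Put
$$r=\max(p,q),\qquad \ell=(\log n)^2,\qquad f_t=\log\zeta_t^2,\qquad [x]_a=\max\{-a,\min(x,a)\}.$$
A \emph{filter} is a sequence $g=(g_t)_{t\le n}$ in which $g_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Sequences are compared through
$$D_k(g,g')=\sum_{t\le k}[g_t-g'_t]_1^2 ,$$
whose square root satisfies the triangle inequality. An APGARCH filter has constant initial values $g_1,\dots,g_r$ and satisfies, for $t>r$,
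\begin{equation}\label{F}
g_t=F_t(\vartheta,g):=\frac2\tau\log\Big(\omega+\sum_{i=1}^q\big\{\alpha_i^+(\varepsilon_{t-i}^+)^\tau+\alpha_i^-(-\varepsilon_{t-i}^-)^\tau\big\}+\sum_{j=1}^p\beta_je^{\tau g_{t-j}/2}\Big).
\end{equation}
Let $\mathcal M_n$ be the set of these filters with
$$e^{-n}\le\omega\le e^n,\qquad 0\le\alpha_i^\pm,\beta_j\le e^n,\qquad |g_1|,\dots,|g_r|\le n .$$

The null hypothesis $\mathcal H_n$ is the set of laws satisfying \textbf{A0} under which, with probability at least $1-1/n$, the sequence $(f_t)_{t\le n}$ is the output of some filter in $\mathcal M_n$. For $n$ large it contains any given model \eqref{model} with $\omega_0>0$, $\delta\in[\underline\delta,\overline\delta]$ and innovations satisfying \textbf{A0}, started from fixed values or, in the iid stationary case, from its stationary law. Nothing is assumed about the Lyapunov exponent, $\sum_j\beta_{0j}$, common roots or the support of $\eta_t$. To cover local alternatives as well, we consider sequences of laws satisfying the following condition, where w.h.p.\ means with probability tending to one.

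\smallskip
\textbf{A1:} w.h.p., $f_t=g_t+\gamma_t$ for $t\le n$, with a possibly random $g\in\mathcal M_n$ and $\sum_{t\le n}\gamma_t^2\le\ell$.
\smallskip

The set $\mathcal G\subset\mathcal M_n$ of \emph{candidates} is the following grid. The initial values and the logarithms of the coordinates of $\theta$ are multiples of $n^{-4}$, these logarithms are at least $-n^4$, and $\tau-\underline\delta$ is a multiple of $n^{-7}$. The set $\mathcal G'$ of \emph{challengers} is the union of $\mathcal G$ and of the analogous grids with orders $(j,j)$ and powers in $[1/j,j]$, for $j\le\sqrt{\log n}$. Since $\log|\mathcal G'|=O((\log n)^{3/2})$, we have $2|\mathcal G'|\le e^\ell$ for $n$ large.

The evidence for a challenger $g'$ against a candidate $g$ is
\begin{equation}\label{L}
L_k(g',g)=\sum_{t\le k}\Big\{\big[a_t(\varepsilon_t^2e^{-g_t}-1)\big]_\ell-\frac{a_t^2}4\Big\},\qquad a_t=[g'_t-g_t]_1 .
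\end{equation}
We call $g$ \emph{alive at time $t$} if $L_k(g',g)\le\ell^3$ for all $k<t$ and all $g'\in\mathcal G'$. Put the candidates in a uniformly random order, independent of everything else, and include this order in $\mathcal F_0$. Set $\hat f_t=g_t$, where $g$ is the first candidate alive at time $t$, and $\hat f_t=0$ if there is none. The possible errors of this forecast are
$$e_t(g)=[g_t-\hat f_t]_1\,\mathbf 1\{g\text{ is alive at time }t\},\qquad g\in\mathcal G .$$
They are observable and predictable. Write $V_k(g)=\sum_{t\le k}e_t(g)^2$.

\begin{propo}\label{filter}
Under \textbf{A0}--\textbf{A1}, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every candidate with $D_n(g,f)\le4\ell$ is alive at time $n$. One of them, denoted $g^*$, satisfies $\max_t|f_t-\gamma_t-g_t^*|\le n^{-2}$.
\item[(b)] For all $k\le n$, every candidate alive at time $k$ satisfies $D_k(g,f)\le9\ell^3$.
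\item[(c)] The forecast uses at most $\ell^2$ candidates, each on an interval of time. Moreover $D_n(\hat f,f)\le9\ell^5$ and $\max_gV_n(g)\le\ell^6$.
\end{enumerate}
\end{propo}
The proof is given in Section~\ref{tech}.

\section{Portmanteau test}\label{test}
Fix the number of lags $m$ and let
$$B=\exp\sqrt{\log n},\qquad b=\sqrt n/B^2,\qquad M=\ell^4\sqrt n,\qquad\lambda=\ell^{13}/\sqrt n,\qquad n_0=\lfloor n/\ell\rfloor .$$
The centred squared residuals are $\hat s_t=[\varepsilon_t^2e^{-\hat f_t}-1]_b$. The \emph{instruments} are $x_{th}=[\hat s_{t-h}]_\ell$ for $1\le h\le m$, with $x_{th}=0$ for $t\le h$.

Under the null, the sum $\sum_tx_{th}\hat s_t$ has a drift close to $\sum_tx_{th}e_t(g^*)$. Since $g^*$ is unknown, we replace $x_{th}$ by weights $w_{th}$ which keep
$$S_{kh}(g)=\sum_{t\le k}w_{th}e_t(g)$$
small for every $g$. They are defined recursively by
\begin{equation}\label{w}
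w_{th}=x_{th}-[y_{th}]_B,\qquad
y_{th}=M\,\frac{\sum_{g\in\mathcal G}e_t(g)\sinh\{\lambda S_{t-1,h}(g)\}\exp\{-V_{t-1}(g)\}}{\sum_{g\in\mathcal G}\cosh\{\lambda S_{t-1,h}(g)\}\exp\{-V_{t-1}(g)\}} .
\end{equation}
With $w_t=(w_{t1},\dots,w_{tm})'$, put
$$A=\Big(\frac1{n_0}\sum_{t\le n_0}w_tw_t'\hat s_t^2+\frac{I_m}\ell\Big)^{-1/2},\qquad
\Upsilon_t=\frac{Aw_t\hat s_t}{\sqrt n},\qquad\Gamma_k=\sum_{n_0<t\le k}\Upsilon_t\Upsilon_t' .$$
Let $T$ be the first $k\le n$ at which the largest eigenvalue of $\Gamma_k$ is at least $1$, with $T=n$ if there is none. Let $\xi\sim\mathcal N(0,I_m)$ be independent of everything else, and define
\begin{equation}\label{Z}
Z_n=\sum_{n_0<t\le T}\Upsilon_t+(I_m-\Gamma_T)_+^{1/2}\xi ,
\end{equation}
where the subscript $+$ replaces negative eigenvalues by zero. The statistic is $Q_n=|Z_n|^2$ if some candidate is alive at time $n$, and $Q_n=+\infty$ otherwise.

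\begin{thm}\label{size}
As $n\to\infty$,
$$\sup_{P\in\mathcal H_n}\ \sup_{x\in\mathbb R}\ \big|P(Q_n\le x)-\Pp(\chi^2_m\le x)\big|\longrightarrow0 .$$
\end{thm}

Thus the test that rejects the APGARCH$(p,q)$ model when $Q_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_m$ has a rejection probability tending to $\alpha$ along every sequence in the null hypothesis.

To describe its power, fix $c_0\in(0,1/2)$. Call a real sequence $(a_t)_{t\le n}$ \emph{immune} if $\max_t|a_t|\le\ell$ and
$$\Big|\sum_{t\le k}a_t[g_t-f_t]_1\Big|\le n^{1/2-c_0}\qquad\text{for all $k\le n$ and all $g\in\mathcal M_n$ with }D_k(g,f)\le9\ell^3 .$$
Such weights pick up a negligible drift from any fit that is close to the truth. They may depend on the whole sample and on the true volatility.

\begin{thm}\label{oracle}
Under \textbf{A0}--\textbf{A1}, $Q_n=|Z_n|^2$ w.h.p., and
\begin{equation}\label{shift}
Z_n-\frac A{\sqrt n}\sum_{n_0<t\le T}w_t\gamma_t\overset{\mathcal L}{\longrightarrow}\mathcal N(0,I_m).
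\end{equation}
Moreover, w.h.p., for all $h\le m$, all $k\le n$ and all immune sequences $(a_t)$,
\begin{equation}\label{best}
\Big|\sum_{t\le k}a_t(x_{th}-w_{th})\Big|\le\frac n{\ell^2},\qquad
\sum_{t\le k}w_{th}x_{th}\ge\sum_{t\le k}w_{th}^2-\frac n{\ell^2}.
\end{equation}
\end{thm}
Both theorems are proved in Section~\ref{pfsize}.

To read \eqref{best}, fix a lag and write $\langle a,x\rangle=n^{-1}\sum_ta_tx_t$. With iid innovations, weights $a$ have a signal-to-noise ratio proportional to $\langle a,x\rangle/\|a\|$ against a departure in the direction $x$. By \eqref{best},
$$|\langle a,x\rangle|\le\|a\|\,\|w\|+\ell^{-2}\quad\text{for every immune }a,\qquad\langle w,x\rangle\ge\|w\|^2-\ell^{-2}.$$
So no immune weights improve on $w$ to first order, even with hindsight.

The two theorems use the form of \eqref{F} only through the existence of the grid (Lemma~\ref{grid}). They hold for any volatility model that has such a grid, and for any predictable instruments bounded by $\ell$.

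\section{Efficiency and consistency}\label{power}
We now identify the statistic when the parameter $\vartheta_0$ of \eqref{model} is fixed.

\smallskip
\textbf{A2:} the $\eta_t$, $t\in\mathbb Z$, are iid, satisfy \textbf{A0}, and have a positive density near zero. Moreover $p\ge1$, $\underline\delta<\delta<\overline\delta$, and $\omega_0,\alpha_{01}^+,\alpha_{01}^-,\beta_{01}$ are positive.

\textbf{A3:} the top Lyapunov exponent of \eqref{model} is negative and $(\varepsilon_t)$ is the non-anticipative stationary solution.

\textbf{A3$'$:} $p=q=1$, $\zeta_1$ is fixed, and $\E\log G(\eta_t)>0$, where $G(x)=\alpha_{01}^+(x^+)^\delta+\alpha_{01}^-(-x^-)^\delta+\beta_{01}$.
\smallskip

The other coefficients may vanish, so both orders may be overfitted by any amount. Under \textbf{A3}, let $\Theta_0$ be the set of all $\vartheta$ such that $f_t=F_t(\vartheta,f)$ a.s. For example, if an APGARCH$(2,2)$ is fitted to an APGARCH$(1,1)$ process, $\Theta_0$ contains the segment obtained by multiplying the lag polynomials by $1+cz$, $0\le c\le\beta_{01}$. For $\vartheta\in\Theta_0$, let $d_t(\vartheta)=\partial\log\zeta_t^2(\vartheta)/\partial\vartheta$, where $\log\zeta_t^2(\vartheta)$ is the stationary solution of \eqref{F}. Under \textbf{A3$'$}, $\Theta_0$ is a single point and $d_t$ is the stationary limit of the derivative with respect to $(\alpha_1^+,\alpha_1^-,\beta_1,\tau)$; it is defined after \eqref{U}.

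Let $\mathcal T_t$ be the closed linear span in $L^2$ of the coordinates of all the $d_t(\vartheta)$, $\vartheta\in\Theta_0$. Put $s_t=\eta_t^2-1$ and $X_t=(s_{t-1},\dots,s_{t-m})'$. Let $X_t^\perp$ be $X_t$ minus its orthogonal projection on $\mathcal T_t$, and let $\Sigma=\E s_t^2\cdot\E[X_t^\perp X_t^{\perp\prime}]$.

\begin{thm}\label{eff}
Assume \textbf{A2}, and either \textbf{A3} or \textbf{A3$'$}.
\begin{enumerate}
\item[(a)] The matrix $\Sigma$ is nonsingular, $T/n\to1$ and $\Gamma_T\to I_m$ in probability, and
$$Z_n=\Sigma^{-1/2}\frac1{\sqrt n}\sum_{t=1}^nX_t^\perp s_t+\op(1).$$
In particular, the randomization has no asymptotic effect.
\item[(b)] If the assumptions of BKS also hold, the difference between $Q_n$ and their statistic tends to zero in probability, under the null and under all contiguous alternatives.
\item[(c)] Assume \textbf{A3} and $\eta_t\sim\mathcal N(0,1)$. Against the alternative that adds $u'X_t/\sqrt n$ to $f_t$, $Q_n$ is asymptotically noncentral $\chi^2_m$ with noncentrality $u'\Sigma u/4$. Let $Z_n^*=n^{-1/2}\sum_tW_ts_t+\op(1)$ be another statistic, where $W_t\in\mathbb R^k$ is a fixed function of $(\eta_{t-1},\eta_{t-2},\dots)$ and $2\E[W_tW_t']=I_k$. If $|Z_n^*|^2$ tends in law to $\chi^2_k$ uniformly on $\mathcal H_n$, then its noncentrality is at most $u'\Sigma u/4$, for every $u$.
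\end{enumerate}
\end{thm}
In (c), $f_t$ and $X_t$ are regarded as functions of the past observations.

Finitely many autocovariances need not reveal a wrong model. Carbon and Francq (2011) found little power against $\delta>2$ when the null is $\delta=2$. The challengers remedy this, in the manner of a power enhancement component (Fan et al., 2015).

\begin{thm}\label{cons}
Assume \textbf{A0}. For $n$ large, outside an event of probability $e^{-\ell}$, we have $Q_n=+\infty$ whenever
$$\min_{g\in\mathcal G}D_n(g,f)>17\ell^3+33\,\ell\min_{g'\in\mathcal G'}D_n(g',f).$$
For an APGARCH process of any fixed orders and power, the last minimum is at most $1$ w.h.p. In particular, the test is consistent against every stationary ergodic APGARCH process for which no $\vartheta$ of orders $(p,q)$ gives $f_t=F_t(\vartheta,f)$ a.s.
\end{thm}
Theorems~\ref{eff} and~\ref{cons} are proved in Sections~\ref{pfeff} and~\ref{pfcons}.

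These results show what is attainable asymptotically. The grids are very large and the tuning sequences were chosen to make the proofs simple, so we make no claim about performance in samples of usual size. Outside the cases of Theorem~\ref{eff}, we do not prove that the stopping and the noise in \eqref{Z} are negligible. Their effect can be read from $T/n$ and $\Gamma_T$, which are observed.

\section{Appendix: Proofs}\label{proofs}
The constants $K,c>0$ and $\varrho\in(0,1)$ may change from line to line, and $n$ is large. Every power of $\ell$ is $o(B)$, and every power of $B$ is $n^{o(1)}$.

\subsection{Technical results and proof of Proposition~\ref{filter}}\label{tech}
All the terms in \eqref{F} are nonnegative. Hence, whatever the size of the $\beta_j$,
\begin{equation}\label{lip}
|F_t(\vartheta,g)-F_t(\vartheta,g')|\le\max_{1\le j\le p}|g_{t-j}-g'_{t-j}| .
\end{equation}

\begin{lem}\label{grid}
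If $\max_{t\le n}\log|\varepsilon_t|\le n^3$, then for each $g\in\mathcal M_n$ there is $\tilde g\in\mathcal G$ with $\max_t|g_t-\tilde g_t|\le n^{-2}$. Under \textbf{A0}--\textbf{A1}, the condition holds w.h.p.
\end{lem}
\emph{Proof.} Induction in \eqref{F} gives $|g_t|\le Kn^3$. We move the parameter $\vartheta$ of $g$ to a grid point $\tilde\vartheta$ and bound the change in $F_t(\cdot,g)$.

The derivative $\partial_\tau F_t$ equals $-F_t/\tau$ plus $2/\tau$ times a weighted mean of $0$, the $\log|\varepsilon_{t-i}|$ and the $g_{t-j}/2$. A value $\log|\varepsilon_{t-i}|=-y<-n^3$ has weight at most $\exp(2n-\underline\delta y)$. So $|\partial_\tau F_t|\le Kn^3$, and rounding $\tau$ costs $Kn^{-4}$. Raising to $\exp(-n^4)$ the coefficients below this value costs at most $\exp(Kn^3-n^4)$, because $\omega\ge e^{-n}$. Rounding the logarithms of the coefficients costs $Kn^{-4}$.

Thus $|F_t(\tilde\vartheta,g)-g_t|\le Kn^{-4}$. Round the initial values too. By \eqref{lip} the errors at most add up, so $|\tilde g_t-g_t|\le Ktn^{-4}\le n^{-2}$.

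Under \textbf{A0}--\textbf{A1}, w.h.p.\ $\max_t|\eta_t|\le n$, and so $|\varepsilon_t|\le n^2e^{g_t/2}$. Induction in \eqref{F} then gives $g_t\le Knt$, which proves the last claim.\zak

\begin{lem}\label{pair}
Under \textbf{A0}, with probability at least $1-e^{-\ell}$, for all $g\in\mathcal G$, $g'\in\mathcal G'$ and $k\le n$,
$$\tfrac18D_k(g',g)-2\ell D_k(g',f)-6\ell^2\le L_k(g',g)\le2\ell D_k(g,f)+6\ell^2 .$$
\end{lem}
\emph{Proof.} Fix $g,g',t$, write $a=[g_t'-g_t]_1$ and put $\Xi(x)=[a(e^x\eta_t^2-1)]_\ell-a^2/4$. The increment of $L$ is $\Xi(f_t-g_t)$. Since $|y-[y]_\ell|\le y^2/\ell$, for predictable $|x|\le2$ we have
\begin{equation}\label{Xi}
\E_{t-1}\Xi(x)=a(e^x-1)-a^2/4+O(a^2/\ell),\qquad\E_{t-1}\Xi(x)^2\le Ka^2 .
\end{equation}
We claim that $\E_{t-1}\exp\{Y/(2\ell)-d^2\}\le1$ for both of the pairs
$$(Y,d)=\big(\Xi(f_t-g_t),\,[f_t-g_t]_1\big),\qquad(Y,d)=\big(a^2/8-\Xi(f_t-g_t),\,[f_t-g'_t]_1\big).$$
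This is clear if $|d|=1$, because $|Y|\le2\ell$. Let $|d|<1$. For the first pair, \eqref{Xi} gives
\begin{equation}\label{Y}
\E_{t-1}Y\le Kd^2-a^2/16,\qquad\E_{t-1}Y^2\le Ka^2 .
\end{equation}
For the second pair, $\Xi$ is nondecreasing if $a>0$ and nonincreasing if $a<0$. Hence $\Xi(f_t-g_t)\ge\Xi(a+d)$, and we may replace $Y$ by $a^2/8-\Xi(a+d)$. As $a(e^{a+d}-1)\ge a^2/2-8|ad|$, \eqref{Y} holds again. The claim follows from \eqref{Y} and the bound $e^y\le1+y+y^2$ for $|y|\le1$.

The products over $t$ of these exponentials are nonnegative supermartingales. Each of them ever exceeds $e^{3\ell}$ with probability at most $e^{-3\ell}$, and there are at most $e^{2\ell}$ of them.\zak

\noindent\emph{Proof of Proposition~\ref{filter}.} If $D_n(g,f)\le4\ell$, Lemma~\ref{pair} gives $L_k(g',g)\le14\ell^2\le\ell^3$. With Lemma~\ref{grid}, this proves (a). If $g$ is alive at time $k$, the lower bound with $g'=g^*$ gives $D_{k-1}(g^*,g)\le8\ell^3+112\ell^2$. The triangle inequality yields (b).

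The lifetimes of the candidates do not depend on their order. The $j$th candidate is used only if it strictly outlives its $j-1$ predecessors. Given the data, this has probability at most $1/j$. So the expected number of candidates used is at most $1+\ell$, and w.h.p.\ at most $\ell^2$ are used. By (b), $D_n(\hat f,f)\le9\ell^5$ and $V_n(g)\le18\ell^3+18\ell^5\le\ell^6$.\zak

The next lemma is deterministic. We drop the index $h$ and write $\bar y_t=[y_t]_B=x_t-w_t$.

\begin{lem}\label{online}
If $\max_gV_n(g)\le\ell^6$, then for all $k\le n$
\begin{equation}\label{bal}
\max_g|S_k(g)|\le\frac{\sqrt n}{\ell^2},\qquad\sum_{t\le k}w_t\bar y_t\ge-\frac{2n}{\ell^3},\qquad\sum_{t\le k}|y_t-\bar y_t|\le\frac{2n\ell^2}B ,
\end{equation}
and, for every real sequence $(a_t)$,
\begin{equation}\label{abel}
\Big|\sum_{t\le k}a_ty_t\Big|\le B^2\sqrt n\ \max_{g,\ j\le k}\Big|\sum_{t\le j}a_te_t(g)\Big| .
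\end{equation}
\end{lem}
\emph{Proof.} For $i=(g,\pm)$, put $e_t(i)=\pm e_t(g)$ and $z_t(i)=\lambda w_te_t(i)-e_t(i)^2$. Let
$$\Phi_k=\sum_i\exp\sum_{t\le k}z_t(i),\qquad\pi_t(i)=\Phi_{t-1}^{-1}\exp\sum_{j<t}z_j(i),\qquad v_t=\sum_i\pi_t(i)e_t(i)^2 .$$
Then $y_t=M\sum_i\pi_t(i)e_t(i)$. We have $|e_t(i)|\le1$ and $\lambda|w_t|\le2\lambda B\le1/8$. The bounds $e^y\le1+y+y^2$ on $[-1,1]$ and $e^{-y}\le1-0.63y$ on $[0,1]$ give
$$\exp z_t(i)\le1+\lambda w_te_t(i)-e_t(i)^2/2 .$$
Hence $\log(\Phi_t/\Phi_{t-1})\le\lambda w_ty_t/M-v_t/2$. Also $\log\Phi_0\le\ell$ and $\log\Phi_k\ge\lambda\max_g|S_k(g)|-\ell^6$.

When $y_t\ne\bar y_t$, the weight $w_t$ has the sign opposite to $y_t$, and $|w_t|\ge B/2$. So in all cases $w_ty_t\le w_t\bar y_t-\frac B2|y_t-\bar y_t|$. Moreover $w_t\bar y_t=(x_t-\bar y_t)\bar y_t\le\ell^2/4$. Multiplying the bounds on $\log\Phi_k$ by $M/\lambda=n\ell^{-9}$, we get
$$M\max_g|S_k(g)|+\frac n{2\ell^9}\sum_{t\le k}v_t+\frac B2\sum_{t\le k}|y_t-\bar y_t|\le\sum_{t\le k}w_t\bar y_t+\frac{2n}{\ell^3}\le n\ell^2 .$$
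This proves \eqref{bal}, and also $\sum_tv_t\le2\ell^{11}$.

The last bound shows that $\pi_t$ moves slowly. Indeed
$$\|\pi_{t+1}-\pi_t\|_1\le2\sum_i\pi_t(i)|\exp z_t(i)-1|\le4(2\lambda B\sqrt{v_t}+v_t),$$
so by the Cauchy--Schwarz inequality $\sum_t\|\pi_{t+1}-\pi_t\|_1\le KB\ell^{19}$. Summation by parts in $M\sum_i\sum_t\pi_t(i)\,a_te_t(i)$ gives \eqref{abel}, because $M(1+KB\ell^{19})\le B^2\sqrt n$.\zak

\subsection{Proofs of Theorems~\ref{size} and~\ref{oracle}}\label{pfsize}
Every sequence $P_n\in\mathcal H_n$ satisfies \textbf{A1} with $\gamma=0$. Theorem~\ref{size} therefore follows from Theorem~\ref{oracle} and the continuity of the $\chi^2_m$ distribution function.

We prove Theorem~\ref{oracle} in three steps. The bounds $\|A\|\le\sqrt\ell$, $|w_t|\le KB$ and $|\hat s_t|\le b$ always hold. The other bounds hold on the event of Proposition~\ref{filter}, on which $Q_n=|Z_n|^2$. Replacing $\gamma_t$ by $f_t-g_t^*$ changes the left side of \eqref{shift} by $o(1)$. We do so, and then $\sum_t\gamma_t^2\le2\ell$.

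\medskip\noindent\textbf{$(i)$ The estimation effect.}
Let $\mu_t=\E_{t-1}\hat s_t$. If $|f_t-\hat f_t|\le1/2$ and $|\gamma_t|\le1/2$, then $f_t-\hat f_t=e_t(g^*)+\gamma_t$, and \textbf{A0} gives
$$\mu_t=\exp(f_t-\hat f_t)-1+O(b^{-1-\nu})=e_t(g^*)+\gamma_t+O\big((f_t-\hat f_t)^2+b^{-1-\nu}\big).$$
There are at most $K\ell^5$ other times, and $|\mu_t|\le b$ at each of them. Therefore
\begin{equation}\label{mu}
\sum_t|\mu_t-e_t(g^*)-\gamma_t|\le K(\ell^5b+nb^{-1-\nu}),\qquad\sum_t\mu_t^2\le K\ell^5b^2 .
\end{equation}
Together with the first bound in \eqref{bal}, this gives
$$\Big|\frac A{\sqrt n}\sum_{n_0<t\le T}w_t(\mu_t-\gamma_t)\Big|\le K\sqrt\ell\,\Big(\frac1{\ell^2}+\frac{\ell^5}B+B^5n^{-\nu/2}\Big)\longrightarrow0 .$$

\noindent\textbf{$(ii)$ Asymptotic normality.}
By $(i)$, the left side of \eqref{shift} equals
$$\sum_t\tilde\Upsilon_t+(I_m-\Gamma_T)_+^{1/2}\xi+\op(1),\qquad\tilde\Upsilon_t=\frac{Aw_t(\hat s_t-\mu_t)}{\sqrt n}\mathbf 1\{n_0<t\le T\}.$$
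The $\tilde\Upsilon_t$ are martingale differences, and $|\Upsilon_t|+|\tilde\Upsilon_t|\le K\sqrt\ell/B$. By \eqref{mu}, $\sum_{n_0<t\le T}|\Upsilon_t-\tilde\Upsilon_t|^2\le K\ell^6/B^2$. The definition of $T$ gives $\|\Gamma_T\|\le1+o(1)$. Hence
$$\sum_t\tilde\Upsilon_t\tilde\Upsilon_t'+(I_m-\Gamma_T)_+\longrightarrow I_m\quad\text{in probability.}$$
Write $\xi=n^{-1/2}\sum_{j\le n}\xi_j$ with independent standard Gaussian vectors, and append the increments $n^{-1/2}(I_m-\Gamma_T)_+^{1/2}\xi_j$ to the array $(\tilde\Upsilon_t)$. In the resulting martingale array, the largest increment tends to zero in $L^2$, and the sum of the outer products tends to $I_m$ in probability. These conditions imply convergence to $\mathcal N(0,I_m)$, by the central limit theorem of McLeish (1974) and the Cram\'er--Wold device.

\medskip\noindent\textbf{$(iii)$ Optimality of the weights.}
The second inequality in \eqref{best} follows from \eqref{bal}. Let $(a_t)$ be immune. While $g$ is alive,
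$$e_t(g)=[g_t-f_t]_1-[\hat f_t-f_t]_1$$
except at $K\ell^5$ times at most. By Proposition~\ref{filter}(b), immunity applies to $g$ and to each of the candidates used by $\hat f$, of which there are at most $\ell^2$, as long as they are alive. So $\max_{g,j}|\sum_{t\le j}a_te_t(g)|\le K\ell^6n^{1/2-c_0}$. By \eqref{abel} and \eqref{bal},
$$\Big|\sum_{t\le k}a_t\bar y_t\Big|\le KB^2\ell^6n^{1-c_0}+2n\ell^3/B\le n/\ell^2 .$$\zak

\subsection{The surviving candidates at a fixed parameter}
Let $\underline c_t(\tau)$ be the vector with entries $1$, $(\varepsilon_{t-i}^+)^\tau$, $(-\varepsilon_{t-i}^-)^\tau$ and $\zeta_{t-j}^\tau$, and put
$$R_t(\vartheta)=\theta'\underline c_t(\tau)/\zeta_t^\tau-1=\exp\{\tau(F_t(\vartheta,f)-f_t)/2\}-1 .$$
If the filter $g$ has parameter $\vartheta$, then \eqref{lip} gives $|F_t(\vartheta,f)-f_t|\le2\max_{0\le j\le p}|g_{t-j}-f_{t-j}|$. Hence
\begin{equation}\label{onestep}
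\sum_{r<t\le k}[R_t(\vartheta)]_1^2\le KD_k(g,f).
\end{equation}
The left side does not involve the initial values of the filter or its stability.

\begin{lem}\label{wald}
Let $(\varepsilon_t,\zeta_t)$ be stationary and ergodic, and suppose that no entry of $\underline c_t$ vanishes a.s. If $\mathcal K$ is a closed set of parameters at none of which $R_t$ vanishes a.s., then
$$\liminf_k\ \inf_{\vartheta\in\mathcal K}\ k^{-1}\sum_{t\le k}[R_t(\vartheta)]_1^2\ge c>0\qquad\text{a.s.}$$
\end{lem}
\emph{Proof.} Compactify $\mathcal K$ by allowing infinite coordinates of $\theta$. At each point of the compactification, the lower limit of $[R_t]_1^2$ is positive with positive probability. At a finite point this is the hypothesis. If the $i$th coordinate is infinite, then $R_t\to\infty$ whenever the $i$th entry of $\underline c_t$ is positive. By monotone convergence, each point has a neighbourhood on which $\E\inf[R_t]_1^2>0$. Take a finite subcover and apply the ergodic theorem.\zak

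Let $n_1=\lfloor n/\ell^2\rfloor$.

\begin{lem}\label{tangent}
Under the assumptions of Theorem~\ref{eff}, $\Theta_0$ is compact, and there is a stationary function $H_t\ge1$ of $(\eta_{t-1},\eta_{t-2},\dots)$ with $\E H_t^4<\infty$ and the following properties.
\begin{enumerate}
\item[(a)] On $\Theta_0$, $d_t(\cdot)$ is bounded by $H_t$ and is $H_t$-Lipschitz. Moreover
$$\sup_{\vartheta\in\Theta_0}\big\|d_t(\vartheta)-\E[d_t(\vartheta)\mid\eta_{t-1},\dots,\eta_{t-k}]\big\|_{L^2}\le K\varrho^k .$$
\item[(b)] W.h.p., for every candidate $g$ alive at time $n_1$, there are $\bar\vartheta\in\Theta_0$ and $|v|\le K\ell^{5/2}$ such that
\begin{equation}\label{exp}
\big|g_t-f_t-v'd_t(\bar\vartheta)/\sqrt n\big|\le K\ell^5H_t/n,\qquad n_1<t\le n .
\end{equation}
\item[(c)] For each $\bar\vartheta\in\Theta_0$ and each coordinate vector $v$, w.h.p.\ some candidate alive at time $n$ satisfies \eqref{exp}.
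\item[(d)] If $u'X_t\in\mathcal T_t$, then $u=0$.
\end{enumerate}
\end{lem}
\emph{Proof.} Steps $(i)$--$(iv)$ treat \textbf{A3}. We use these standard consequences of a negative Lyapunov exponent (Berkes et al., 2003b; Hamadeh and Zako\"ian, 2011). The solution is ergodic and $\sum_j\beta_{0j}<1$. For some $\varsigma>0$, $\E|\varepsilon_t|^\varsigma$ and $\E\zeta_t^\varsigma$ are finite, and the iid matrices $C_t$ of the Markov representation satisfy $\E\|C_k\cdots C_1\|^\varsigma\le K\varrho^k$.

\medskip\noindent\textbf{$(i)$ The set $\Theta_0$.}
Condition on $(\eta_j)_{j\le t-2}$ and on $\eta_{t-1}>0$. Then $z=\varepsilon_{t-1}^\delta$ has a positive density on an interval $(0,z_0)$. We have $\zeta_t^\delta=\alpha z+W$, with $\alpha=\alpha_{01}^+$ and $W>0$. Here and below, $W,W',W''$ do not depend on $z$. Now
$$\zeta_t^\tau R_t(\vartheta)=\alpha_1^+z^{\tau/\delta}+W'-(\alpha z+W)^{\tau/\delta}.$$
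If this vanishes on $(0,z_0)$, the expansion at $z=0$ forces $\tau=\delta$ and $\alpha_1^+=\alpha$. Thus $\Theta_0$ is the polyhedron
$$\{\theta\ge0:\ \theta-\theta_0\in N\}\times\{\delta\},\qquad N=\{v:\ v'\underline c_t(\delta)=0\text{ a.s.}\}.$$
For $\bar\vartheta\in\Theta_0$ and $v=(v_\theta',v_\tau)'$, differentiation gives
\begin{equation}\label{phi}
(\alpha z+W)\,v'\nabla R_t(\bar\vartheta)=W'+v_{\alpha_1^+}z+\frac{v_\tau}\delta\varphi(z),
\end{equation}
where $\varphi(z)=\alpha z\log z-(\alpha z+W)\log(\alpha z+W)$. The functions $1,z,\varphi$ are linearly independent on $(0,z_0)$. So $v'\nabla R_t(\bar\vartheta)=0$ a.s.\ only if $v_\tau=0$ and $v_\theta\in N$.

Put $\mathcal A_\theta^\pm(x)=\sum_i\alpha_i^\pm x^i$ and $\mathcal B_\theta(x)=1-\sum_j\beta_jx^j$. When $\sum_j\beta_j<1$,
\begin{equation}\label{arch}
\zeta_t^\tau(\vartheta)=\psi_0(\theta)+\sum_{k\ge1}\big\{\psi_k^+(\theta)(\varepsilon_{t-k}^+)^\tau+\psi_k^-(\theta)(-\varepsilon_{t-k}^-)^\tau\big\},
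\end{equation}
where $\psi_0=\omega/\mathcal B_\theta(1)$ and $\sum_k\psi_k^\pm x^k=\mathcal A_\theta^\pm(x)/\mathcal B_\theta(x)$. Insert \eqref{arch} at $\vartheta_0$ into the identity $R_t(\bar\vartheta)=0$. This gives a linear relation between $1$ and the $(\pm\varepsilon_{t-k}^\pm)^\delta$. All its coefficients vanish: otherwise, conditioning on the past of the first lag that appears contradicts the density assumption. Therefore
$$\mathcal B_{\bar\theta}\mathcal A^\pm_{\theta_0}=\mathcal A^\pm_{\bar\theta}\mathcal B_{\theta_0},\qquad\bar\omega=\mathcal B_{\bar\theta}(1)\psi_0(\theta_0).$$
Let $1/\rho>1$ be the positive root of $\mathcal B_{\theta_0}$. As $\mathcal A^+_{\theta_0}(1/\rho)>0$, we get $\sum_j\bar\beta_j\rho^{-j}=1$, and so $\sum_j\bar\beta_j\le\rho$. It follows that all the coefficients in \eqref{arch} are constant on $\Theta_0$, that $\Theta_0$ is compact, and that $\bar\omega$ is bounded away from zero on it.

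\medskip\noindent\textbf{$(ii)$ Proof of (a).}
Let $\mathcal V$ be the convex set of parameters within a small distance of $\Theta_0$. Given $\chi\in(1,1/\rho)$, we can choose this distance so that, on $\mathcal V$,
\begin{equation}\label{psi}
\psi_k^\pm\ge c(\rho/\chi)^k,\qquad\psi_k^\pm+|\nabla\psi_k^\pm|+\|\nabla^2\psi_k^\pm\|\le K(\rho\chi)^k .
\end{equation}
The upper bound follows from Cauchy's estimates, because $|\mathcal B_{\bar\theta}(x)|\ge1-1/\chi$ for $|x|\le1/(\rho\chi)$. For the lower bound, the coefficients of $1/\mathcal B_{\theta_0}(x/\rho)$ form a positive aperiodic renewal sequence, so $\psi_k^\pm\ge c\rho^k$ on $\Theta_0$. Near $\bar\theta$ we have $\theta\ge\bar\theta/\chi$ coordinatewise. Since $\psi_k^\pm$ is a polynomial of degree at most $k$ with nonnegative coefficients, $\psi_k^\pm(\theta)\ge\chi^{-k}\psi_k^\pm(\bar\theta)$. Compactness of $\Theta_0$ gives \eqref{psi}.

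Use \eqref{psi} and $x/(1+x)\le x^\kappa$ for $\kappa\in(0,1)$. On $\mathcal V$, the first and second derivatives of \eqref{arch}, divided by \eqref{arch}, are at most
$$K+K\sum_k(\chi^2\rho^\kappa)^k(1+|\varepsilon_{t-k}|)^{\kappa\overline\delta}(1+\log^+|\varepsilon_{t-k}|)^2 .$$
This is in $L^8$ if we take $\kappa$ small and then $\chi^2\rho^\kappa<1$. Also $\sup_{\mathcal V}|\log\zeta_t(\vartheta)|$ has all its moments. So
$$H_t=1+\sup_{\mathcal V}\big(|\nabla\log\zeta_t^2(\vartheta)|+\|\nabla^2\log\zeta_t^2(\vartheta)\|\big)\in L^4 .$$

For the last claim of (a), replace the $\eta_j$, $j<t-k$, by independent copies. The score $d_t$ is built from $\zeta_t^{-\delta}$, $\log\zeta_t^\delta$, and geometrically weighted sums of the $z_j=(\pm\varepsilon_{t-j}^\pm)^\delta$ and of the $z_j\log z_j$. By the bound on matrix products, the changes in $\zeta_t^\delta$ and in the $z_j$ with $j\le k/2$ have a fractional moment at most $K\varrho^k$. The terms with $j>k/2$ have geometrically small weights. Also $\zeta_t^\delta\ge\omega_0$, and
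$$|z\log z-z'\log z'|\le K|z-z'|^{1/2}(1+z+z').$$
By H\"older's inequality, the change in $d_t$ has a fractional moment at most $K\varrho^k$, uniformly on $\Theta_0$. Interpolating with the $L^4$ bound gives the same estimate in $L^2$, and Jensen's inequality concludes.

\medskip\noindent\textbf{$(iii)$ Proof of (b) and (c).}
We first show that a.s., for $k$ large and all $\vartheta$,
\begin{equation}\label{growth}
k^{-1}\sum_{r<t\le k}[R_t(\vartheta)]_1^2\ge c\min\{1,\dist(\vartheta,\Theta_0)^2\}.
\end{equation}
Write $\vartheta=\bar\vartheta+\epsilon v$, where $\bar\vartheta$ is the nearest point of $\Theta_0$ and $|v|=1$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Here this reads $|v_\theta|\le K\dist(v_\theta,N)$. So $(\bar\vartheta,v)$ lies in a compact set on which, by $(i)$, $v'\nabla R_t(\bar\vartheta)$ is never a.s.\ zero.

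Let $H_t'=\sup_{\mathcal V}\|\nabla^2R_t\|$, which is finite. For $\epsilon\le\epsilon_0$ small,
$$\epsilon^{-2}[R_t(\vartheta)]_1^2\ge\min\big\{1,\ (|v'\nabla R_t(\bar\vartheta)|-\epsilon_0H_t')_+^2\big\}.$$
The right side is bounded and continuous in $(\bar\vartheta,v)$. By Dini's theorem, its expectation is bounded away from zero if $\epsilon_0$ is small. The uniform ergodic theorem gives \eqref{growth} for $\epsilon\le\epsilon_0$, and Lemma~\ref{wald} gives it for $\epsilon\ge\epsilon_0$. Both arguments average bounded variables, so \eqref{growth} remains true if $o(k)$ terms are omitted.

Let $g$ be alive at time $n_1$, with parameter $\vartheta$. By Proposition~\ref{filter}(b), \eqref{onestep} and \eqref{growth}, $\dist(\vartheta,\Theta_0)\le K\ell^{5/2}/\sqrt n$. Proposition~\ref{filter}(b) also gives $p$ consecutive times in $(r,\ell^4]$ at which $|g_t-f_t|\le1$. At these times, $e^{\tau g_t/2}-\zeta_t^\tau(\vartheta)$ is bounded by $n^K$ w.h.p., uniformly in $g$, by the fractional moments. Afterwards this difference follows the homogeneous recursion with coefficients $\beta_j$, and $\sum_j\beta_j\le(1+\rho)/2$. Both of its terms are at least $\omega\ge c$. Hence $|g_t-\log\zeta_t^2(\vartheta)|\le n^{-2}$ for $t>n_1$. Taylor's formula at $\bar\vartheta$ gives (b).

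For (c), w.h.p.\ the sequence $\log\zeta_t^2(\bar\vartheta+v/\sqrt n)$ is the output of a filter in $\mathcal M_n$. Its grid approximation $g$ satisfies \eqref{exp} and $D_n(g,f)\le Kn^{-1}\sum_tH_t^2\le\ell$ w.h.p. It is alive at time $n$ by Proposition~\ref{filter}(a).

\medskip\noindent\textbf{$(iv)$ Proof of (d).}
Differentiating \eqref{F} gives
$$\zeta_t^\delta d_t=\frac2\delta\zeta_t^\delta\nabla R_t+\sum_j\bar\beta_j\zeta_{t-j}^\delta d_{t-j}.$$
Condition as in $(i)$. By \eqref{phi}, every linear combination $Y$ of scores satisfies
$$(\alpha z+W)Y=W'+c_1z+c_2\varphi(z)\quad\text{on }(0,z_0),$$
with \emph{nonrandom} $c_1,c_2$. By linear independence, this form passes to almost sure limits, and hence to all $Y\in\mathcal T_t$.

Now $u'X_t=u_1W''z^{2/\delta}-u_1+\sum_{h\ge2}u_hs_{t-h}$ with $W''>0$. If $Y=u'X_t$, the identity extends by analyticity to all $z>0$. Since $\varphi(z)=O(z)$ at infinity, $u_1=0$. Then $\alpha\sum_{h\ge2}u_hs_{t-h}=c_1$ is nonrandom, so $u=0$.

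\medskip\noindent\textbf{$(v)$ The explosive case \textbf{A3$'$}.}
Write $\phi=(\alpha_1^+,\alpha_1^-,\beta_1,\tau)$, $\Theta_0=\{\phi_0\}$, and
$$\mathsf a_t=\{\alpha_1^+(\eta_t^+)^\tau+\alpha_1^-(-\eta_t^-)^\tau\}G(\eta_t)^{-\tau/\delta},\qquad\mathsf b_t=\beta_1G(\eta_t)^{-\tau/\delta}.$$
Define
\begin{equation}\label{U}
U_t(\phi)=\sum_{k\ge1}\mathsf b_{t-1}\cdots\mathsf b_{t-k+1}\mathsf a_{t-k}=\mathsf a_{t-1}+\mathsf b_{t-1}U_{t-1}(\phi).
\end{equation}
At $\phi_0$ we have $\mathsf a_t+\mathsf b_t=1$ and $\mathsf b_t<1$ a.s., so $U_t=1$. Put $d_t=(2/\delta)\nabla U_t(\phi_0)$.

On a small ball $\mathcal V$ around $\phi_0$, $\mathsf a_t$ is bounded and $\E\sup_{\mathcal V}\mathsf b_t^{32}<1$. Differentiating the $k$th term of \eqref{U} only introduces polynomials in $k$ and in the $\log^+|\eta_{t-j}|$. So the series and its first two derivatives converge geometrically in $L^{16}$, uniformly on $\mathcal V$.

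Choose $\epsilon$ so that $\Pp(|\eta_t|\le\epsilon)<2^{-17}$, and so that $\mathsf b_t\ge1/2$ on $\mathcal V$ when $|\eta_t|\le\epsilon$. If $k$ is the first lag with $|\eta_{t-k}|>\epsilon$, then $U_t\ge c2^{-k}$. Hence $\sup_{\mathcal V}1/U_t\in L^{16}$. Defining $H_t$ as in $(ii)$ from the derivatives of $(2/\tau)\log U_t$, we obtain (a).

By the strong law, $t^{-1}\log\zeta_t^\delta\to\E\log G(\eta_1)>0$ and $\zeta_t^\delta/\zeta_{t-1}^\delta=G(\eta_{t-1})(1+O(e^{-ct}))$ a.s. Let $g$ be alive at time $n_1$. Then $|g_j-f_j|\le1$ for some $j\in(1,\ell^4]$, so $\omega\le\exp(K\ell^4)$. For $t\ge\ell^5$, the ratio $\tilde U_t=\exp\{\tau(g_t-f_t)/2\}$ therefore satisfies
\begin{equation}\label{Ut}
\tilde U_t=O(e^{-ct})+(1+O(e^{-ct}))(\mathsf a_{t-1}+\mathsf b_{t-1}\tilde U_{t-1}),
\end{equation}
uniformly in $g$. The same formula with $\tilde U_{t-1}$ replaced by $1$ gives $1+R_t$.

The computation \eqref{phi} applies to the iid sequence $\mathsf a_{t-1}+\mathsf b_{t-1}-1$, with $z=|\eta_{t-1}|^\delta$, $W=\beta_{01}$ and either sign of $\eta_{t-1}$. This sequence vanishes a.s.\ only at $\phi_0$, and none of its directional derivatives vanishes a.s.\ there. So the proof of \eqref{growth} applies to it with $N=\{0\}$, and \eqref{onestep} gives $|\phi-\phi_0|\le K\ell^{5/2}/\sqrt n$.

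Iterate \eqref{Ut} from a time in $[\ell^5,2\ell^5]$ at which $|g_t-f_t|\le1$, and compare with \eqref{U}. As $\E\sup_{\mathcal V}\mathsf b_t<1$, Markov's inequality gives w.h.p.\ $|\tilde U_t-U_t(\phi)|\le n^{-3}$ and $U_t(\phi)\ge1/n$ for $\ell^6\le t\le n$, uniformly in $g$. Taylor's formula gives (b).

For (c), take the filter with parameter $\phi_0+v/\sqrt n$ and the true intercept and initial value. By \eqref{lip}, it is w.h.p.\ within $\ell^K/\sqrt n$ of $f_t$ for $t\le\ell^6$. For later times the comparison with $U_t$ applies. We conclude as in $(iii)$.

Finally, $G(\eta_{t-1})d_t=(2/\delta)G(\eta_{t-1})\nabla(\mathsf a_{t-1}+\mathsf b_{t-1})+\beta_{01}d_{t-1}$, so the argument of $(iv)$ proves (d).\zak

\subsection{Proof of Theorem~\ref{eff}}\label{pfeff}
The matrix $\Sigma$ is nonsingular by Lemma~\ref{tangent}(d). In steps $(i)$--$(iii)$ we fix a lag and drop its index. We let $k$ be either $n_0$ or $n$, and write $\langle a,a'\rangle=k^{-1}\sum_{t\le k}a_ta_t'$, with norm $\|\cdot\|$. Note that $n_1=o(k)$.

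By \textbf{A0}, $\E_{t-1}(\hat s_t-s_t)^2\le K(b^2[f_t-\hat f_t]_1^2+b^{-\nu})$. Proposition~\ref{filter} then gives
\begin{equation}\label{shat}
B^2\sum_{t\le n}\E_{t-1}(\hat s_t-s_t)^2=\op(n_0).
\end{equation}
By Lenglart's inequality, the same holds without the conditional expectations. So $\|x-X\|=\op(1)$. By \eqref{bal},
\begin{equation}\label{pyth}
\|w\|^2\le\langle w,x\rangle+\op(1),\qquad\|w\|^2+\|\bar y\|^2\le\|x\|^2+\op(1)=\Op(1).
\end{equation}

\noindent\textbf{$(i)$ The weights are orthogonal to $\mathcal T_t$.}
Let $g$ be given by Lemma~\ref{tangent}(c). W.h.p.\ $\max_{t\le n}H_t\le n^{1/3}$, so by \eqref{exp} no clipping occurs in any $e_t(\cdot)$ for $t>n_1$. For these $t$,
$$\sqrt n\{e_t(g)-e_t(g^*)\}=v'd_t(\bar\vartheta)+O(\ell^5H_t/\sqrt n).$$
By \eqref{bal},
$$\Big|\sum_{n_1<t\le k}w_tv'd_t(\bar\vartheta)\Big|\le4n/\ell^2+\Op(B\ell^5\sqrt n)=\op(k).$$
Since $\|w\|=\Op(1)$, the Cauchy--Schwarz inequality lets us add the times $t\le n_1$ and pass to $L^2$ limits of linear combinations. Thus $\langle w,X-X^\perp\rangle=\op(1)$.

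\medskip\noindent\textbf{$(ii)$ The correction is orthogonal to $X^\perp$.}
Let $\Pi_t$ range over the products of a coordinate of $d_t(\vartheta)$ with $X_t$ or with a coordinate of $d_t(\vartheta')$, for $\vartheta,\vartheta'\in\Theta_0$. We claim that, for some $c_*\in(0,1/2)$,
\begin{equation}\label{gram}
\sup_\Pi\max_{j\le n}\Big|\sum_{t\le j}(\Pi_t-\E\Pi_t)\Big|=\Op(n^{1-2c_*}).
\end{equation}
For a fixed $\Pi$, replace the scores by their conditional expectations given the last $\lceil\ell\rceil$ innovations. By Lemma~\ref{tangent}(a), this costs $o(1)$ in $L^1$. The sum then splits into $O(\ell)$ sums of iid variables bounded in $L^{4/3}$. By the inequalities of von Bahr--Esseen and Doob, the expected maximum is at most $K\ell n^{3/4}$. Take a net of mesh $n^{-2c_*}$ in $\Theta_0^2$. By the Lipschitz bound, the discretization error is $\Op(n^{1-2c_*})$. The net has $O(n^{Kc_*})$ points, so \eqref{gram} holds if $c_*$ is small.

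Let $\mathcal C_t$ be the set of variables $\sum_i\int d_{ti}(\vartheta)\,\sigma_i(d\vartheta)$, where the $\sigma_i$ are signed measures on $\Theta_0$ whose total variations sum to at most $1$. It is convex and compact in $L^2$. Let $Y_t$ be the projection of $X_t$ on $n^{c_*}\mathcal C_t$, and put $a_t=X_t-Y_t$. These sets increase to a dense subset of $\mathcal T_t$, so $a_t\to X_t^\perp$ in $L^2$ as $n\to\infty$. The projection inequality, applied to $\pm n^{c_*}d_{ti}(\vartheta)$, gives
$$n^{c_*}|\E a_td_{ti}(\vartheta)|\le\E a_tY_t\le\E X_t^2/4 .$$
With \eqref{gram}, we get $\sup_\vartheta\max_j|\sum_{t\le j}a_td_t(\vartheta)|=\Op(n^{1-c_*})$.

Apply \eqref{exp} to $g$ and to the candidates used by $\hat f$, of which there are at most $\ell^2$. This gives
$$\max_{g,j}\Big|\sum_{n_1<t\le j}a_te_t(g)\Big|=\Op(\ell^7n^{1/2-c_*}).$$
So $\sum_{n_1<t\le k}a_ty_t=\op(k)$ by \eqref{abel}. For $t>n_1$ we also have $|y_t|\le M\max_g|e_t(g)|\le K\ell^7H_t$. Therefore
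$$\sum_{t>n_1}(y_t-\bar y_t)^2\le B^{-2}\sum_{t>n_1}y_t^4=\Op(n\ell^{28}/B^2)=\op(k).$$
Hence $\sum_{n_1<t\le k}a_t\bar y_t=\op(k)$. As $\|\bar y\|=\Op(1)$, we conclude that $\langle\bar y,X^\perp\rangle=\op(1)$.

\medskip\noindent\textbf{$(iii)$ Convergence of the weights.}
By \eqref{pyth} and $(i)$, $\|w\|^2\le\langle w,X^\perp\rangle+\op(1)$. By $(ii)$ and the ergodic theorem,
$$\langle w,X^\perp\rangle=\langle X,X^\perp\rangle+\op(1)=\|X^\perp\|^2+\op(1).$$
Expanding the square gives $\|w-X^\perp\|^2=\op(1)$.

\medskip\noindent\textbf{$(iv)$ Proof of (a).}
Return to vector notation. By $(iii)$ and \eqref{shat},
$$\sum_{t\le k}\E_{t-1}|w_t\hat s_t-X_t^\perp s_t|^2=\op(k),\qquad k\in\{n_0,n\}.$$
Lenglart's inequality gives the same bound without the conditional expectations. It also gives
$$\max_{j\le n}\Big|\sum_{t\le j}\{w_t(\hat s_t-\mu_t)-X_t^\perp s_t\}\Big|=\op(\sqrt n).$$
By the ergodic theorem, $A\to\Sigma^{-1/2}$ and $\max_j\|\Gamma_j-(j/n)I_m\|\to0$ in probability. So $T/n\to1$ and $\Gamma_T\to I_m$. Step $(i)$ of Section~\ref{pfsize} now yields
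$$Z_n=\Sigma^{-1/2}n^{-1/2}\sum_{n_0<t\le T}X_t^\perp s_t+\op(1).$$
The times $t\le n_0$ and $t>T$ are negligible by Doob's inequality.

\medskip\noindent\textbf{$(v)$ Proof of (b).}
Under their assumptions, BKS show the following (proofs of their Theorems 3.1 and 3.2). With $d_t=d_t(\vartheta_0)$, the matrix $J=\E d_td_t'$ is invertible. The vector of squared residual autocovariances satisfies
$$\sqrt n\,\hat{\mathbf r}_m=n^{-1/2}\sum_ts_t\{X_t-\E[X_td_t']J^{-1}d_t\}+\op(1).$$
Their statistic is $n\hat{\mathbf r}_m'\hat D^{-1}\hat{\mathbf r}_m$, where $\hat D$ converges to the variance of the summand.

A second point in the convex set $\Theta_0$ would give $v\ne0$ with $v'd_t=0$, contradicting the invertibility of $J$. So $\Theta_0=\{\vartheta_0\}$, the term in braces is $X_t^\perp$, and (b) follows from (a).

\medskip\noindent\textbf{$(vi)$ Proof of (c).}
Let $Y_t$ be stationary, predictable and square integrable. Suppose that, for $1\le t\le n$, $f_t$ is replaced by $f_t+Y_t/\sqrt n+O(H_t/n)$ with a predictable remainder. Expanding the Gaussian densities shows that the log-likelihood ratio is
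$$\frac1{2\sqrt n}\sum_tY_ts_t-\frac14\E Y_t^2+\op(1).$$
By Le Cam's third lemma, $Z_n^*$ tends to $\mathcal N(\E[W_tY_t],I_k)$ under the new law.

The laws with volatility $\zeta_t(\bar\vartheta+v/\sqrt n)$, for $\bar\vartheta\in\Theta_0$ and a coordinate vector $v$, belong to $\mathcal H_n$ and have $Y_t=v'd_t(\bar\vartheta)$. The uniform $\chi^2_k$ limit therefore forces $W_t\perp\mathcal T_t$. For $Y_t=u'X_t$, Bessel's inequality gives
$$|\E[W_t\,u'X_t]|^2=|\E[W_t\,u'X_t^\perp]|^2\le\tfrac12\E(u'X_t^\perp)^2=u'\Sigma u/4 .$$
By (a), $Z_n$ corresponds to $W_t=\Sigma^{-1/2}X_t^\perp$, for which equality holds.\zak

\subsection{Proof of Theorem~\ref{cons}}\label{pfcons}
On the event of Lemma~\ref{pair}, a candidate $g$ alive at time $n$ satisfies, for every challenger $g'$,
$$D_n(g',g)\le1+8\ell^3+48\ell^2+16\ell D_n(g',f).$$
Hence $D_n(g,f)\le2D_n(g',g)+2D_n(g',f)\le17\ell^3+33\ell D_n(g',f)$. This proves the first claim.

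An APGARCH model of fixed orders and power is an APGARCH$(j,j)$ with power in $[1/j,j]$ for some $j$. Lemma~\ref{grid} for that grid gives the second claim.

For the last claim, delete any entries of $\underline c_t$ that vanish a.s., and apply Lemma~\ref{wald} to the whole parameter space. By \eqref{onestep}, $\min_gD_n(g,f)\ge cn$ w.h.p., so $Q_n=+\infty$ w.h.p.\zak

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andrews, D.W.K., Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80.

Berkes, I., Horv\'ath, L., Kokoszka, P. (2003a). Asymptotics for GARCH squared residual correlations. \emph{Econometric Theory} 19.

Berkes, I., Horv\'ath, L., Kokoszka, P. (2003b). GARCH processes: structure and estimation. \emph{Bernoulli} 9.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

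Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31.

Boubacar Ma\"inassara, Y., Kadmiri, O., Saussereau, B. (2022). Portmanteau test for the asymmetric power GARCH model when the power is unknown. \emph{Statist. Papers} 63. arXiv:1811.08769.

Box, G.E.P., Pierce, D.A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65.

Carbon, M., Francq, C. (2011). Portmanteau goodness-of-fit test for asymmetric power GARCH models. \emph{Austrian J. Statist.} 40.

Cavaliere, G., Perera, I., Rahbek, A. (2024). Specification tests for GARCH processes with nuisance parameters on the boundary. \emph{J. Bus. Econom. Statist.} 42.

Davis, R.A., Fernandes, L. (2025). Sample splitting and assessing goodness-of-fit of time series. \emph{Biometrika} 112.

Dawid, A.P. (1984). Statistical theory: the prequential approach. \emph{J. Roy. Statist. Soc. A} 147.

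Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proc. ICML}.

Ding, Z., Granger, C.W.J., Engle, R.F. (1993). A long memory property of stock market returns and a new model. \emph{J. Empirical Finance} 1.

Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50.

Fan, J., Liao, Y., Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.

Francq, C., Zako\"ian, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \emph{Stochastic Process. Appl.} 117.

Francq, C., Zako\"ian, J.-M. (2013). Inference in nonstationary asymmetric GARCH models. \emph{Ann. Statist.} 41.

Hamadeh, T., Zako\"ian, J.-M. (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. \emph{J. Statist. Plann. Inference} 141.

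Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49.

Jiang, F., Li, D., Zhu, K. (2020). Non-standard inference for augmented double autoregressive models with null volatility coefficients. \emph{J. Econometrics} 215.

Kivinen, J., Warmuth, M.K. (1997). Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132.

Lai, T.L., Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11.

Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

Li, W.K., Mak, T.K. (1994). On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. \emph{J. Time Ser. Anal.} 15.

Ljung, G.M., Box, G.E.P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65.

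Maass, W. (1991). On-line learning with an oblivious environment and the power of randomization. \emph{Proc. COLT}.

McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}. Wiley.

Spencer, J. (1977). Balancing games. \emph{J. Combin. Theory B} 23.

Takatsu, K. (2025). On the precise asymptotics of universal inference. arXiv:2503.14717.

Tao, Y., Gong, H., Li, D. (2024). Asymmetric GARCH modelling without moment conditions. arXiv:2410.00574.

Tao, Y., Jiang, F., Shao, X. (2026). Generalized spectral testing with sample splitting. arXiv:2605.29315.

Wasserman, L., Ramdas, A., Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117.

Wooldridge, J.M. (1990). A unified approach to robust, regression-based specification tests. \emph{Econometric Theory} 6.
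\par}
\end{document}
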